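# How Many Vtrees and Negations Do the $\mathcal H$-Queries Need? Bounds for Multi-Structured Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monet showed that the $\mathcal H$-query $Q_\varphi$ has polynomial-size deterministic decomposable circuits (d-Ds) whenever the Boolean function $\varphi$, on $k+1$ variables, has zero Euler characteristic. His circuits combine OBDDs in $k+1$ variable orders by disjoint unions and negations. We study how far these two resources can be reduced. Call a d-D *$t$-structured* if there are $t$ vtrees such that each of its traces respects one of them. For every $\varphi$ and every fixed $t$, we prove two dichotomies between size $O(|D|)$ and size $2^{\Omega(|D|)}$ on databases $D$. Small $t$-structured d-Ds exist exactly when, for some set of at most $t$ variables, every restriction of $\varphi$ to that set has zero Euler characteristic. Small $t$-structured d-DNNFs exist exactly when the satisfying valuations of $\varphi$ have a perfect matching that uses at most $t$ directions of the hypercube. For boundedly many vtrees, we also determine the number of negations that each query needs, up to multiplicative and additive constants. This number gives a strict hierarchy and is $\Theta(\log k)$ in the worst case. Our lower bounds do not cover circuits with arbitrarily many vtrees.

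## 1 Introduction

On tuple-independent databases, computing the probability of a union of conjunctive queries (UCQ) is either in polynomial time, in which case the query is *safe*, or #P-hard [10]. The algorithm for safe queries relies on cancellations in the inclusion–exclusion formula. The *intensional* approach instead compiles the lineage of the query into a circuit whose probability can be computed bottom-up, such as an OBDD, a d-DNNF or a d-D.

The usual test case for this approach is the class of $\mathcal H$-queries $Q_\varphi$, which apply a Boolean function $\varphi$ to $k+1$ fixed conjunctive queries. When $\varphi$ is monotone and depends on all its variables, decision diagrams [5] and structured d-DNNFs [8] need exponential size. Monet [18] nevertheless constructed polynomial-size d-Ds for every $\varphi$ with zero Euler characteristic, which covers all the safe UCQs in the class.

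His construction differs from a structured d-DNNF in two ways. It uses up to $k+1$ variable orders, and it uses negations, possibly exponentially many in $k$. Both come from a process that adds and removes edges of the hypercube until the satisfying valuations of $\varphi$ are obtained. Monet asks whether fewer negations suffice, and notes that none are needed when these valuations have a perfect matching [18, 19].

Such conditions on the hypercube are sufficient, but they are not evidently necessary. A circuit works on tuples, may use any orders, and may have gates that compute nothing like an $\mathcal H$-query.

**Contributions, short version.** For circuits that follow a bounded number of vtrees, we prove that the hypercube conditions are necessary. They give the exact number of vtrees, decide whether negation can be avoided, and give the number of negations up to constants.

**Contributions, long version.** Theorem 4.1 is the general statement. It has the following consequences.

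- For every $t\ge2$, some safe UCQ has linear-size d-DNNFs with $t$ vtrees, but needs size $2^{\Omega(|D|)}$ with $t-1$ vtrees, even with unlimited negation. The $k+1$ orders of [18] are optimal for every odd $k\ge 3$. In particular, the query $q_9$ of [10] needs exactly four vtrees.
- With boundedly many vtrees, small d-DNNFs exist if and only if the perfect matching exists. Some safe UCQ needs $\Omega(\log|D|)$ vtrees in any polynomial-size d-DNNF.
- Every query covered by [18] has linear-size d-Ds with $O(\log k)$ negations. With boundedly many vtrees this is optimal, and for every $r$, allowing $r+1$ negations handles more $\mathcal H$-queries than allowing $r$.

The lower bounds have three ingredients. We first restrict the database so that each vtree cuts one of the $k+1$ conjunctive queries uniformly. Linear algebra then gives the bound on the number of vtrees. Finally, an information-theoretic argument turns a small circuit into a weighting of the edges of the hypercube, with weights bounded in terms of the number of negations. The upper bound reverses this last step, by halving the weights at the cost of constantly many negations.

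**The difference with earlier work.** Bova and Szeider [8] treat one vtree and no negation; see also [1]. Three recent lower bounds need no assumption on vtrees.

- Mengel and Vinall-Smeeth [17] prove exponential d-DNNF bounds for non-hierarchical self-join-free conjunctive queries. These queries are unsafe.
- Van Bremen and Pote [9] derive a superpolynomial d-D bound for a DNF from a lower bound for the permanent.
- Arenas, Broadrick, Liew and Van den Broeck [3] show that the complement of a disjoint union of three OBDDs can need exponential DNNFs. This separates one negation from none. A DNNF bound cannot apply to a UCQ, whose lineages have small DNFs.

Our circuits are more restricted than in these works, but our bounds apply to safe UCQs and to any fixed number of negations, and come with matching upper bounds. Wilhelm [22] refutes a conjecture [2] that would have extended the method of [18] to all safe UCQs. That result concerns set expressions, whereas we allow gates to compute arbitrary functions of the tuples.

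Separations by the number of orders or partitions are known for specially designed functions in other models [6, 11, 14]. Our definition of $t$-structured circuits parallels that of arithmetic circuits with few parse trees [16].

**Paper structure.** Section 2 contains preliminaries, and Section 3 introduces weightings. Section 4 states the main theorem and derives its consequences. Sections 5 and 6 prove the upper and lower bounds. Section 7 lists open problems, and Section 8 concludes.

## 2 Preliminaries

**Boolean functions.** Let $k\ge1$ and $V=\{0,\dots,k\}$. A *valuation* is a set $\nu\subseteq V$. It is even or odd according to $|\nu|$, and we put $\chi(\nu)=(-1)^{|\nu|}$. We identify a Boolean function $\varphi:2^V\to\{0,1\}$ with its set of satisfying valuations. Its *Euler characteristic* is $\mathsf e(\varphi)=\sum_\nu\chi(\nu)\varphi(\nu)$.

Write $\nu^{(l)}$ for $\nu$ with $l$ flipped. The pair $\{\nu,\nu^{(l)}\}$ is an *edge of direction $l$*. For nonempty $I\subseteq V$, let $G_I$ be the graph on $2^V$ formed by the edges with direction in $I$. Its components are the *$I$-cubes*. A set of valuations is *$I$-matchable* if it is a disjoint union of edges of $G_I$.

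**The $\mathcal H$-queries.** Let
$$h_0=\exists xy\,R(x)\wedge S_1(x,y),\qquad h_k=\exists xy\,S_k(x,y)\wedge T(y),$$
and $h_i=\exists xy\,S_i(x,y)\wedge S_{i+1}(x,y)$ for $0<i<k$. Then $Q_\varphi=\varphi(h_0,\dots,h_k)$. For monotone $\varphi$ this is a UCQ, and it is safe if and only if $\mathsf e(\varphi)=0$ [10, 18]. The *lineage* of $Q_\varphi$ on a database $D$ is the Boolean function on the tuples of $D$ that accepts the subsets of $D$ satisfying $Q_\varphi$.

**Circuits.** A circuit has binary $\wedge$- and $\vee$-gates, unary $\neg$-gates, and leaves that are literals or constants. Its size $|C|$ is its number of gates. Its *negations* are its $\neg$-gates, so negative literals are free. We write $\mathrm{Vars}(g)$ for the set of variables below a gate $g$.

A *d-D* is a circuit in which the inputs of each $\wedge$-gate have disjoint sets of variables, and the inputs of each $\vee$-gate are never both true. A *d-DNNF* is a d-D without negations.

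**Vtrees.** A *vtree* is a rooted full binary tree whose leaves are the variables. A gate $g_1\wedge g_2$ *respects* it if some node has $\mathrm{Vars}(g_1)$ below one child and $\mathrm{Vars}(g_2)$ below the other, or if one of these sets is empty. A *trace* is obtained by descending from the output, following one input of each $\vee$-gate and all inputs of the other gates.

**Definition 2.1.** A d-D is *$t$-structured* if there are $t$ vtrees such that, for every trace, one of them is respected by all the $\wedge$-gates of the trace. A family of d-Ds is *boundedly structured* if its members are $t$-structured for a common $t$.

Every d-D is $t$-structured for some $t$. OBDDs, SDDs and structured d-DNNFs are $1$-structured. Combining structured circuits over $t$ vtrees by any number of disjoint unions and negations gives a $t$-structured d-D.

We say that a query is *linear* for a class of circuits if its lineage on every $D$ has a circuit in the class of size $O(|D|)$, computable in polynomial time. It is *exponential* for the class if, for some $c>0$ and arbitrarily large $D$, every circuit in the class for its lineage has size at least $2^{c|D|}$. Constants may depend on the query and on the class. Size $2^{O(|D|)}$ always suffices, even for OBDDs.

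## 3 Weightings of Boolean Functions

**Definition 3.1.** A nonempty set $I\subseteq V$ *balances* $\varphi$ if every $I$-cube contains as many even as odd valuations of $\varphi$.

Thus $\{l\}$ balances $\varphi$ when $\varphi$ does not depend on $l$, and $V$ balances $\varphi$ when $\mathsf e(\varphi)=0$. A superset of a balancing set is balancing.

**Definition 3.2.** An *$I$-weighting* of $\sigma:2^V\to\mathbb R$ is a real function $w$ on the edges of $G_I$ such that $\sum_{e\ni\nu}w(e)=\sigma(\nu)$ for all $\nu$. Its *load* is $\max_\nu\sum_{e\ni\nu}|w(e)|$. We write $\lambda_t(\varphi)$ for the least load of an $I$-weighting of $\varphi$ with $|I|\le t$, and put $\lambda_t(\varphi)=\infty$ if there is none.

**Lemma 3.3.** *The function $\varphi$ has an $I$-weighting if and only if $I$ balances $\varphi$. In that case it has one of load at most $|I|$.*

*Proof.* The two ends of an edge have opposite parities. So if a weighting exists, then $\chi\varphi$ sums to zero on every $I$-cube.

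Conversely, let $I=\{l_1,\dots,l_d\}$ balance $\varphi$. Put $\sigma_0=\chi\varphi$ and
$$\sigma_j(\nu)=\tfrac12\big(\sigma_{j-1}(\nu)+\sigma_{j-1}(\nu^{(l_j)})\big).$$
Then $\sigma_d=0$. The function $\chi\cdot(\sigma_{j-1}-\sigma_j)$ takes the same value, in $[-1,1]$, at both ends of each edge of direction $l_j$. Use this value as the weight of the edge. The weights at $\nu$ sum to $\chi(\nu)\sigma_0(\nu)=\varphi(\nu)$. ∎

## 4 The Main Theorem and Its Consequences

**Theorem 4.1.** *Let $\varphi\neq\bot$, and fix integers $t\ge1$ and $r\ge0$.*

**(a)** *For $t$-structured d-Ds, $Q_\varphi$ is linear if some $I$ with $|I|\le t$ balances $\varphi$, and exponential otherwise.*

**(b)** *For $t$-structured d-DNNFs, $Q_\varphi$ is linear if $\varphi$ is $I$-matchable for some $I$ with $|I|\le t$, and exponential otherwise.*

**(c)** *For $t$-structured d-Ds with at most $r$ negations, $Q_\varphi$ is linear if $r\ge14\lceil\log_2\lambda_t(\varphi)\rceil+14$, and exponential if $r<\log_3\lambda_t(\varphi)$.*

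We derive the consequences first, and prove the theorem in Sections 5 and 6.

**Corollary 4.2.** *For every $t\ge2$, some safe UCQ $Q_\varphi$ is linear for $t$-structured d-DNNFs and exponential for $(t-1)$-structured d-Ds. For every odd $k\ge3$, there is such a query with $t=k+1$.*

*Proof.* Name the variables $p_1,\dots,p_t,x_1,\dots,x_t$, and let
$$\varphi=\bigvee_{i<j}(p_i\wedge p_j)\ \vee\ \bigvee_i\Big(p_i\wedge\bigwedge_{j\ne i}x_j\Big).$$
Once the $p_i$ are fixed, $\varphi$ ignores some $x_i$. So $\varphi$ is $\{x_1,\dots,x_t\}$-matchable, and $Q_\varphi$ is safe. A set $I$ with $|I|<t$ misses some $x_i$. The number of satisfying valuations without $x_i$ is odd: an even number satisfy the first disjunction, and exactly one other satisfies the second. Hence $I$ does not balance $\varphi$.

For odd $k\ge3$, let
$$\varphi=\big(0\wedge\dots\wedge(k-1)\big)\vee\big(k\wedge(0\vee\dots\vee(k-1))\big).$$
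For $k=3$ this defines $q_9$. For each $i\in V$, the number of satisfying valuations without $i$ is $1$ or $2^{k-1}-1$. So no proper subset of $V$ balances $\varphi$.

To find a perfect matching, first match $V\setminus\{k\}$ with $V$. What remains is the cube of valuations containing $k$, minus the vertices $\{k\}$ and $V$, which have opposite parities. Deleting two such vertices from a Hamiltonian cycle leaves paths with evenly many vertices, which can be matched. ∎

**Corollary 4.3.** *The query $Q_\varphi$ has boundedly structured d-DNNFs of polynomial size if and only if $\varphi$ is $V$-matchable. Otherwise, for some $c>0$ and arbitrarily large $D$, its $\lfloor c\log|D|\rfloor$-structured d-DNNFs have size $2^{\Omega(|D|^{1/4})}$. This happens for a safe UCQ.*

*Proof.* The first claim follows from Theorem 4.1(b), and the second is proved after Proposition 6.1. For the third we use the obstruction found in [18, Section 7]. Take $k=5$ and
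$$\varphi=\big(0\wedge1\wedge(2\vee\mathrm{Maj}(3,4,5))\big)\vee\big((0\vee1)\wedge2\wedge3\wedge4\wedge5\big).$$
The first disjunct has Euler characteristic $2$. The second adds the odd valuations $V\setminus\{0\}$ and $V\setminus\{1\}$, so $\mathsf e(\varphi)=0$. Both of these have $V$ as their only satisfying neighbor, so there is no perfect matching. ∎

Conjecture 1 of [18] says that $\varphi$ or $\neg\varphi$ is $V$-matchable whenever $\varphi$ is monotone and $\mathsf e(\varphi)=0$. We do not settle it. Corollary 4.3 shows that it is equivalent to a statement about circuits: for every such $\varphi$, the query $Q_\varphi$ or its negation has boundedly structured d-DNNFs of polynomial size.

**Corollary 4.4.**

1. *If $\mathsf e(\varphi)=0$, then $Q_\varphi$ is linear for $(k+1)$-structured d-Ds with at most $14\lceil\log_2(k+1)\rceil+14$ negations.*
2. *For every even $k$, there is $\psi_k$ with $\mathsf e(\psi_k)=0$ such that, for all $t$ and all $r\le\frac12\log_3(k+1)-2$, the query $Q_{\psi_k}$ is exponential for $t$-structured d-Ds with at most $r$ negations.*
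3. *For every $r$, some $\mathcal H$-query has boundedly structured d-Ds of polynomial size with at most $r+1$ negations, but not with at most $r$.*

*Proof.* Item 1 follows from Lemma 3.3 and Theorem 4.1(c).

For item 2, let $B=\{\nu:|\nu|\le k/2\}$. Let $\psi_k$ be the non-monotone function consisting of the even valuations in $B$ and the odd valuations outside $B$. The map $\nu\mapsto V\setminus\nu$ exchanges these two parts, so $\mathsf e(\psi_k)=0$.

We have $|B|=2^k$ and $|\sum_{\nu\in B}\chi(\nu)|=\binom k{k/2}\le2^{k-1}$. So $B$ has at least $2^{k-2}$ even members. Take a weighting $w$ of $\psi_k$ with load $\lambda$. In the sum below, edges inside $B$ cancel, and every edge leaving $B$ has an end of size $k/2$. Hence
$$2^{k-2}\le\sum_{\nu\in B}\chi(\nu)\sum_{e\ni\nu}w(e)\le\lambda\binom{k+1}{k/2}\le\lambda\,\frac{2^{k+1}}{\sqrt{k+1}}.$$
Thus $\lambda_t(\psi_k)\ge\sqrt{k+1}/8$ for all $t$, and Theorem 4.1(c) applies.

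For item 3, choose $k$ so that item 2 applies to $r$. Go from $\bot$ to $\psi_k$ by adding one even and one odd valuation at a time. Let $\varphi$ be the first function for which $r$ negations do not suffice, and let $\varphi'$ be its predecessor. Then $\varphi$ is the disjoint union of $\varphi'$ and $\neg M$, where $M$ is the cube minus two valuations of opposite parities. As in Corollary 4.2, $M$ is $V$-matchable, so $Q_M$ needs no negation. Hence $r+1$ negations suffice for $Q_\varphi$. ∎

## 5 Upper Bounds

Fix a nonempty $I\subseteq V$. An *$I$-template* is a circuit of $\vee$- and $\neg$-gates whose leaves are edges of $G_I$ or the empty set. Its gates compute subsets of $2^V$, and each $\vee$-gate must join disjoint sets. A gate may be used several times. The next lemma is the construction of [12, 18], with the orders counted.

**Lemma 5.1.** *If $\varphi$ has an $I$-template with $r$ negations, then $Q_\varphi$ is linear for $|I|$-structured d-Ds with at most $r$ negations.*

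*Proof.* For $l\in I$, order the tuples of $D$ as follows, skipping those that are absent.

- First, for each $x$, list $R(x)$ and then, for each $y$, the tuples $S_1(x,y),\dots,S_l(x,y)$.
- Next, for each $y$, list $T(y)$ and then, for each $x$, the tuples $S_{l+1}(x,y),\dots,S_k(x,y)$.

One pass in this order, with constant memory, evaluates every $h_i$ with $i\ne l$. So for each edge $e$ of direction $l$, the lineage of $Q_e$ has a constant-width OBDD in this order. This gives a linear-size d-DNNF respecting a vtree that depends only on $l$ and $D$.

Substitute these circuits for the leaves of the template. The result is a d-D for $Q_\varphi$, and each trace enters at most one of the substituted circuits. ∎

This proves the upper bound in Theorem 4.1(b). By Lemma 3.3, those in (a) and (c) follow from the next proposition.

**Proposition 5.2.** *A set with an $I$-weighting of load at most $\lambda$, where $\lambda\ge1$, has an $I$-template with at most $14\lceil\log_2\lambda\rceil+14$ negations.*

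Call a set *linked* if it is the set of endpoints of vertex-disjoint paths in $G_I$, each joining an even and an odd valuation. Let $M$ be the set of all vertices of these paths, and $M'$ the set of their interior vertices. Both are $I$-matchable, and the linked set equals $\neg(\neg M\vee M')$. So it has a template with two negations.

**Lemma 5.3 (Splitting lemma).** *If $Z\subseteq2^V$ has an $I$-weighting of load at most $d\in\mathbb N$, then $Z$ is a disjoint union of $d$ linked sets, possibly empty.*

*Proof.* Send $|w(e)|$ units of flow along each edge $e$, from its even end if $w(e)>0$ and from its odd end otherwise. The net outflow is $1$ at even members of $Z$, $-1$ at odd members, and $0$ elsewhere. The inflow and the outflow of each vertex are at most $d$. By integrality of network flows, there is an integral flow with the same properties. View it as a directed multigraph.

Pair the odd members of $Z$ with the even ones, and add a *return arc* from the odd to the even member of each pair. Every vertex now has equal in- and out-degree, at most $d$. Add loops to make all these degrees $d$. By König's edge-coloring theorem, the arcs split into $d$ families of vertex-disjoint directed cycles.

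In each family, discard the cycles without return arcs, and then delete the return arcs. This leaves vertex-disjoint paths from even to odd members of $Z$. Each member of $Z$ lies on exactly one return arc, so it is an endpoint in exactly one family. ∎

**Lemma 5.4 (Halving lemma).** *If $Z$ has an $I$-weighting of load at most $\lambda$, then there is a set $A$ such that:*

1. *$A$ has an $I$-weighting of load at most $\lambda/2+3$;*
2. *any $I$-template for $A$ extends to one for $Z$ with at most $14$ more negations.*

*Proof.* Fix a Hamiltonian path in each $I$-cube. By Lemma 3.3, each cube contains as many even as odd members of $Z$. When this number is odd, set aside one member of each parity. The set $Z_0$ of valuations set aside is linked.

In each cube, pair the remaining even members of $Z$ consecutively along the path: the first with the second, the third with the fourth, and so on. The subpaths spanned by these pairs are vertex-disjoint. Do the same with the odd members. Let $A$ contain the first member of every pair and $A'$ the second, so that $Z=Z_0\sqcup A\sqcup A'$.

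Put alternating weights $+1,-1,\dots$ on all these subpaths. This gives a weighting of $\mathbf 1_A-\mathbf 1_{A'}$ of load at most $4$. In the same way, $\mathbf 1_{Z_0}$ has a weighting of load at most $2$. Item 1 follows from
$$2\cdot\mathbf 1_A=\mathbf 1_Z-\mathbf 1_{Z_0}+(\mathbf 1_A-\mathbf 1_{A'}).$$

For item 2, we obtain $A'$ from the gate that computes $A$. Start with $W=A$. For each even pair $(\nu,\nu')$, let $\xi$ be the successor of $\nu$ on the path. These successors are odd and distinct. Define three sets:

- $M$ is the union of all the edges $\{\nu,\xi\}$;
- $Z_1$ is the union of the sets $\{\xi,\nu'\}$ with $\xi\notin W$;
- $Z_2$ is the union of the sets $\{\xi,\nu'\}$ with $\xi\in W$.

Then $M$ is $I$-matchable, $Z_1$ and $Z_2$ are linked, and $M\subseteq W\sqcup Z_1$. The set
$$\big((W\sqcup Z_1)\setminus M\big)\sqcup Z_2$$
is $W$ with each $\nu$ replaced by $\nu'$. Computing it costs six negations: two for each linked set, and two for the difference $X\setminus M=\neg(\neg X\vee M)$.

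Take this set as the new $W$ and repeat with the odd pairs. We obtain $A'$ with twelve negations in total, and $Z_0$ costs two more. ∎

*Proof of Proposition 5.2.* Apply the halving lemma $j=\lceil\log_2\lambda\rceil$ times. The last set has a weighting of load at most $\lambda/2^j+6\le7$. By the splitting lemma it has a template with at most $14$ negations, and each halving step adds at most $14$. ∎

## 6 Lower Bounds

Put $\theta=3^{-t}/2$. Take a bipartite graph with sides $X,Y$ of size $n$ and at most $2n/\theta^2$ edges, in which any two sets of size at least $\theta n$ on opposite sides are joined by an edge. Such a graph exists: $2n/\theta^2$ independent uniform edges fail with probability at most $4^n\exp(-2n)<1$.

Let $D_{t,n}$ contain $R(x)$ for $x\in X$, $T(y)$ for $y\in Y$, and $S_1(x,y),\dots,S_k(x,y)$ for each edge $(x,y)$. Then $2n\le|D_{t,n}|\le(2+8k\cdot 9^t)n$. Put
$$m=\left\lfloor\frac{\theta n}{(k+1)2^{kt}}\right\rfloor.$$

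**Proposition 6.1.** *In each case where Theorem 4.1 asserts that $Q_\varphi$ is exponential, every circuit $C$ of the class for the lineage on $D_{t,n}$ satisfies $t2^{t+2}|C|>2^{\delta m}$, provided that $m\ge m_0$. Here $\delta>0$ and $m_0$ depend only on $\varphi$ and, in case (c), on $r$.*

For fixed $t$ we have $m=\Omega(|D_{t,n}|)$, so this completes Theorem 4.1. Now take $t=\lfloor c'\log n\rfloor$ with $c'>0$ small. For large $n$ we get $m\ge\sqrt n$ and $|D_{t,n}|\le n^2$, which completes Corollary 4.3.

The rest of this section proves Proposition 6.1. In all its cases, $\varphi$ is nonconstant.

### 6.1 From circuits to sums of products

A *term* of a d-D is defined like a trace, except that at each $\neg$-gate we may either stop or continue. Its *sign* is $(-1)^p$, where $p$ is the number of $\neg$-gates at which it continues. Its *value* is the product of its leaf literals. In a d-D, the gates $\vee$, $\wedge$ and $\neg$ compute $x+y$, $xy$ and $1-x$. So a d-D without constants computes the signed sum of the values of its terms.

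If a d-D computes a nonconstant function, we may assume that none of its gates computes a constant. Indeed, replace such gates by constants and propagate them. This adds no gates and only shrinks the sets $\mathrm{Vars}(g)$. The $\wedge$-gates of each new trace lie in an old trace, so the same vtrees still work. We make this assumption from now on. In particular, no gate occurs twice in a term.

**Lemma 6.2.** *In a d-D with $r$ negations, at most $3^r$ terms have value $1$ on any assignment.*

*Proof.* In a term, each $\neg$-gate has one of three statuses: absent, stopped or continued. Fix an assignment. We show by induction on $g$ that two terms rooted at $g$, with value $1$ and the same statuses, are equal.

This is clear for leaves and $\neg$-gates. For $g=g_1\wedge g_2$, a $\neg$-gate of the term lies below $g_1$ exactly when its variables lie in $\mathrm{Vars}(g_1)$, so induction applies to both inputs. For a $\vee$-gate, induction applies if both terms choose the same input. Suppose that they choose different inputs.

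Gates on different branches of a term have disjoint nonempty sets of variables. So one gate is above another in a term exactly when it is above it in the circuit. The two terms therefore have the same topmost $\neg$-gates. These gates have pairwise disjoint sets of variables, and none of these variables occurs in a literal of either term that is not below them.

Each topmost $\neg$-gate is satisfiable, so we can reassign their variables to make all of them true. Both inputs of $g$ are then true, which contradicts determinism. ∎

Every term extends to a trace. So in a $t$-structured d-D, its $\wedge$-gates all respect one of the vtrees $\tau_1,\dots,\tau_t$. Its *type* is the least index of such a vtree. The next lemma adapts the usual rectangle decomposition [7, 20].

**Lemma 6.3.** *Let $U$ be the set of variables below a node of $\tau_j$. The values of the terms of type $j$ and of a given sign add up to a sum of at most $2^{t+2}|C|$ products $\alpha\beta$, where $\alpha\ge0$ depends only on $U$ and $\beta\ge0$ depends only on the other variables.*

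*Proof.* The terms without a literal over $U$ contribute one product. In any other term, call a gate $g$ a *pivot* if $\mathrm{Vars}(g)\subseteq U$ and no gate above it in the term has this property. Every literal over $U$ is at or below a pivot.

The pivot is unique. Two pivots would meet at an $\wedge$-gate with variables of $U$ in both inputs. The node of $\tau_j$ that this gate respects would lie in the subtree defining $U$, so all variables of the gate would lie in $U$. This contradicts the definition of a pivot.

Group the terms by their pivot, by the sign of the subterm rooted there, and by the set of vtrees that this subterm respects. There are at most $2^{t+1}|C|$ groups. Exchanging the subterms at the pivot between two terms of a group gives terms of the same group. So each group contributes one product. ∎

For $a,b\in\{0,1\}^m$, let $\mathrm{int}(a,b)$ be $1$ if $a$ and $b$ have a common $1$, and $0$ otherwise. Consider $2k+2$ *blocks* $a_0,b_0,\dots,a_k,b_k$, each ranging over $\{0,1\}^m$. An *$l$-product* is a product $\alpha\beta$ of nonnegative functions of two complementary sets of blocks, where the set of $\alpha$ contains $a_0,b_0,\dots,a_{l-1},b_{l-1},a_l$ and the set of $\beta$ contains $b_l$.

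**Lemma 6.4 (Aligning lemma).** *Let $m\ge1$, and let $C$ be a $t$-structured d-D with at most $r$ negations for the lineage of $Q_\varphi$ on $D_{t,n}$. Put $s=t2^{t+2}|C|$. There is a nonempty $I\subseteq V$ with $|I|\le t$ such that*
$$\varphi\big(\mathrm{int}(a_0,b_0),\dots,\mathrm{int}(a_k,b_k)\big)=\sum_{l\in I}(P_l-N_l),\tag{1}$$
*where each $P_l$ and each $N_l$ is a sum of at most $s$ many $l$-products. Moreover, $\sum_l(P_l+N_l)\le3^r$ everywhere, and all $N_l$ vanish if $r=0$.*

*Proof.* Start with $X_0=X$ and $Y_0=Y$. For $j=1,\dots,t$, choose a node of $\tau_j$ that has below it between one third and two thirds of the tuples $R(x)$ with $x\in X_{j-1}$. This node splits the database into two sides. Call *right* a side that contains at least half of the tuples $T(y)$ with $y\in Y_{j-1}$, and call the other side *left*. Let $X_j\subseteq X_{j-1}$ keep the $x$ with $R(x)$ on the left, and let $Y_j\subseteq Y_{j-1}$ keep the $y$ with $T(y)$ on the right.

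Both $X_t$ and $Y_t$ have size at least $2\theta n$. So a maximal matching between them has at least $\theta n$ edges. For an edge $(x,y)$, call $R(x),S_1(x,y),\dots,S_k(x,y),T(y)$ its tuples of *layers* $0,\dots,k+1$.

Classify the matching edges by the sides of their tuples in all $t$ splits. There are at most $2^{kt}$ classes, so one class contains disjoint sets $M_0,\dots,M_k$ of $m$ edges each. Let $a_i$ and $b_i$ indicate which tuples of layers $i$ and $i+1$ of $M_i$ are present. Make all other tuples absent. Since the edges form a matching, $h_i$ now has the value $\mathrm{int}(a_i,b_i)$.

In split $j$, each layer of the chosen class lies entirely on one side. Layer $0$ is on the left and layer $k+1$ is on the right. Let $l(j)+1$ be the first layer on the right. Then the products that Lemma 6.3 gives for type $j$ restrict to $l(j)$-products.

Put $I=\{l(1),\dots,l(t)\}$. Let $P_l$ and $N_l$ sum the values of the positive and of the negative terms whose type $j$ has $l(j)=l$. Lemma 6.2 gives the bound $3^r$, and there are no negative terms if $r=0$. ∎

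### 6.2 The number of vtrees

We annihilate the right side of (1) one direction at a time, in the manner of the slice rank method [21].

*Proof of Proposition 6.1, case (a).* It is enough to show that if $2s+1<2^m$, then the set $I$ in (1) balances $\varphi$. Fix $\rho\subseteq V\setminus I$. For $l=k,k-1,\dots,0$, we choose an operator
$$\Lambda_lF=\sum_{b\in\{0,1\}^m}c_l(b)\,F|_{a_l=a_l^*,\ b_l=b}.$$
It acts separately on the blocks $a_l$ and $b_l$. So it maps a product of functions of complementary sets of blocks to another such product.

For $l\notin I$, let $\Lambda_l$ evaluate at a single pair, whose value of $\mathrm{int}$ is $1$ exactly when $l\in\rho$.

For $l\in I$, apply $\Lambda_{l+1},\dots,\Lambda_k$ to the at most $2s$ products in $P_l$ and $N_l$. Each becomes $\alpha'\beta'$, where $\beta'$ depends only on $b_l$ and $\alpha'$ does not depend on $b_l$. Since $2s+1<2^m$, we can choose $c_l\ne0$ orthogonal to all these $\beta'$ and to the constant function $1$.

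The matrix $(1-\mathrm{int}(a,b))_{a,b}$ is a Kronecker power of $\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$, so it is invertible. Hence some $a_l^*$ has $\sum_bc_l(b)\,\mathrm{int}(a_l^*,b)\ne0$. Scale $c_l$ so that this sum is $1$. Then, for every function $f$ on $\{0,1\}$,
$$\Lambda_l\,f(\mathrm{int}(a_l,b_l))=f(1)-f(0).$$

Apply all the operators to (1). The right side becomes $0$. Up to sign, the left side becomes the sum of $\chi\varphi$ over the $I$-cube containing $\rho$. As $\rho$ was arbitrary, $I$ balances $\varphi$. ∎

### 6.3 Hiding an intersection

The operators above have negative coefficients, so they do not preserve the positivity and boundedness in Lemma 6.4. For cases (b) and (c), we replace them by probability distributions. The next lemma is a variant of known bounds for set disjointness. Its proof follows the information method of [4], and inputs with several intersections are used for a similar purpose in [13, 15].

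**Lemma 6.5 (Hiding lemma).** *For every $\varepsilon>0$ there is $\delta>0$ such that, for all large $m$, there are distributions $\mu_0$ on $\mathrm{int}^{-1}(0)$ and $\mu_1$ on $\mathrm{int}^{-1}(1)$ with the following property. If*
$$F(a,b)=\sum_{p=1}^s\alpha_p(a)\beta_p(b)\le1\quad\text{for all }a,b,$$
*with $\alpha_p,\beta_p\ge0$ and $s\le2^{\delta m}$, then $|\mathbb E_{\mu_0}F-\mathbb E_{\mu_1}F|\le\varepsilon$.*

*Proof.* Let $L=\lceil3/\varepsilon\rceil$. Form $L$ disjoint groups of $q=\lfloor m/L\rfloor$ positions, and set the other positions to $0$ in both $a$ and $b$. Let $\omega$ consist of independent uniform choices of a *special* position in each group, and of an *owner*, $a$ or $b$, for each position in the groups.

For $u,v\in\{0,1\}^L$, define a distribution $\pi^\omega_{u,v}$ on pairs $(a,b)$ as follows. The special position of group $j$ receives $(u_j,v_j)$. At each other position of a group, the owner receives an independent uniform bit and the other string receives $0$.

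Let $1_j$ be the $j$-th unit vector. Let $\mu_0$ be the average of $\pi^\omega_{0,0}$ over $\omega$, and $\mu_1$ the average of $\pi^\omega_{1_j,1_j}$ over $\omega$ and $j$. They have the required supports.

Under $\pi^\omega_{u,v}$, the strings $a$ and $b$ are independent, the law of $a$ does not depend on $v$, and the law of $b$ does not depend on $u$. So
$$K_p^\omega(u,v)=\mathbb E_{\pi^\omega_{u,v}}[\alpha_p\beta_p]$$
is a nonnegative matrix of rank at most one. Also, $\sum_pK^\omega_p(u,v)\le1$.

A *move* changes $(u,v)$ to $(u',v')$ by turning one pair $(u_j,v_j)$ from $(0,0)$ into $(1,0)$ or $(0,1)$. For a matrix $K$, let $\Delta(K)$ be the sum of $|K(u,v)-K(u',v')|$ over all moves.

*Step 1: moves have little effect.* Fix a move, say to $(1,0)$ in group $j$, and put
$$d(\omega)=\sum_p|K^\omega_p(u,v)-K^\omega_p(u',v')|.$$
Let $\omega'$ be $\omega$ without the choice of the special position of group $j$. Fill the other groups as in $\pi^\omega_{u,v}$. At every position $i$ of group $j$, give the owner an independent uniform bit $z_i$ and the other string $0$.

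Then draw $J\in\{0,\dots,s\}$, equal to $p\ge1$ with probability $\alpha_p(a)\beta_p(b)$, and to $0$ otherwise. The bits $z_i$ are independent given $\omega'$, so the mutual informations satisfy
$$\sum_i\mathrm I(z_i;J\mid\omega')\le\ln(s+1).$$

Fix $\omega'$ and a position $i$ of group $j$ owned by $a$, and let $\omega=(\omega',i)$. Conditioning on $z_i=0$ gives $\pi^\omega_{u,v}$, and conditioning on $z_i=1$ gives $\pi^\omega_{u',v'}$. By Pinsker's inequality, the mutual information of $z_i$ and $J$ is then at least $d(\omega)^2/8$.

The value $d(\omega)$ does not depend on the owner of $i$, which is $a$ with probability $1/2$. So $\mathbb E\,d(\omega)^2\le16\ln(s+1)/q$. There are fewer than $L4^L$ moves, whence
$$\mathbb E_\omega\sum_p\Delta(K^\omega_p)\le 4L4^L\sqrt{\ln(s+1)/q}.\tag{2}$$

*Step 2: an inequality for matrices of rank one.* Write $\mathbf 1$ for the all-ones vector and $\|K\|$ for the sum of the entries of $K$. Put
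$$\Gamma(K)=\sum_{j=1}^L|K(1_j,1_j)-K(0,0)|-K(\mathbf 1,\mathbf 1).$$
We claim that, for some constant $c_L>0$, every nonnegative $K$ of rank at most one satisfies
$$\Gamma(K)\le4^{-L}\|K\|+c_L\Delta(K).\tag{3}$$

First suppose that $K(u,v)=f(u)g(v)$ is nonzero and $\Delta(K)=0$. Let $W$ be the set of $j$ such that $u_j=v_j=1$ throughout the support of $K$. For $j\notin W$, undoing a move if necessary gives a point $(u^*,v^*)$ of the support with $u_j^*=v_j^*=0$. The moves in column $v^*$ show that $f$ does not depend on $u_j$. Those in row $u^*$ show that $g$ does not depend on $v_j$.

So $K$ equals $K(\mathbf 1,\mathbf 1)$ where $u$ and $v$ are both $1$ on all of $W$, and is zero elsewhere. The $j$-th summand of $\Gamma(K)$ is then $K(\mathbf 1,\mathbf 1)$ if $W=\{j\}$, and $0$ otherwise. Hence $\Gamma(K)\le0$.

Now consider the nonnegative matrices of rank at most one with $\|K\|=1$ and $\Gamma(K)\ge4^{-L}$. They form a compact set on which $\Delta$ is positive, so $\Gamma/\Delta$ is bounded on it. This proves (3) when $\|K\|=1$, and the general case follows by scaling.

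*Step 3: summing.* Apply (3) to each $K_p^\omega$, sum over $p$, and average over $\omega$. Since $\sum_pK_p^\omega(\mathbf 1,\mathbf 1)\le1$ and $\sum_p\|K_p^\omega\|\le4^L$, we get
$$L\,|\mathbb E_{\mu_1}F-\mathbb E_{\mu_0}F|\le2+c_L\,\mathbb E_\omega\sum_p\Delta(K_p^\omega).$$
By (2), the right side is at most $3$ when $\delta$ is small enough and $m$ is large. ∎

### 6.4 From circuits to weightings

*Proof of Proposition 6.1, cases (b) and (c).* Put $r=0$ in case (b). Consider the pairs $(w^+,w^-)$ of functions from edges to $[0,3^r]$ that together use at most $t$ directions, with $w^-=0$ if $r=0$. They form a compact set. The *defect* of a pair is the least $\eta\ge0$ such that, for all $\nu$,
$$\Big|\sum_{e\ni\nu}\big(w^+(e)-w^-(e)\big)-\varphi(\nu)\Big|\le\eta
\quad\text{and}\quad
\sum_{e\ni\nu}\big(w^+(e)+w^-(e)\big)\le3^r+\eta.$$

No pair has defect zero. In case (c), such a pair would give $\lambda_t(\varphi)\le3^r$. In case (b), $w^+$ would be a fractional perfect matching of the subgraph induced by $\varphi$ in some $G_I$ with $|I|\le t$. This graph is bipartite, so it would have a perfect matching.

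By compactness, all defects are at least some $\eta_0>0$. Only $\min(t,k+1)$ matters here, so $\eta_0$ can be chosen independently of $t$. Apply the hiding lemma with
$$\varepsilon=\frac{\eta_0}{3^{r+1}(k+1)},$$
and suppose for a contradiction that $s\le2^{\delta m}$ in Lemma 6.4.

For a valuation $\nu$, let $\mu^\nu$ draw the pairs $(a_i,b_i)$ independently, from $\mu_1$ if $i\in\nu$ and from $\mu_0$ otherwise. On the support of $\mu^\nu$, the left side of (1) equals $\varphi(\nu)$.

Let $l\in I$. Once all blocks other than $a_l,b_l$ are fixed, $3^{-r}P_l$ satisfies the hypotheses of the hiding lemma. Averaging over those blocks gives
$$\big|\mathbb E_{\mu^\nu}P_l-\mathbb E_{\mu^{\nu^{(l)}}}P_l\big|\le3^r\varepsilon.$$
The same holds for $N_l$.

For an edge $e$ of direction $l\in I$ with smaller end $\nu$, put $w^+(e)=\mathbb E_{\mu^\nu}P_l$ and $w^-(e)=\mathbb E_{\mu^\nu}N_l$. Give weight zero to the other edges. Take expectations in (1) and in the bound $\sum_l(P_l+N_l)\le3^r$. This shows that the pair has defect at most $2(k+1)3^r\varepsilon<\eta_0$, a contradiction. ∎

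## 7 Open Problems and Future Work

**The exact number of negations.** Theorem 4.1 is exact for zero negations, but leaves a constant factor in general.

*Open problem 1.* For fixed $t$, is the least number of negations in polynomial-size $t$-structured d-Ds for $Q_\varphi$ always attained by an $I$-template with $|I|\le t$?

**More vtrees.** The aligning lemma loses a constant factor in the number of edges for each vtree. Our method therefore says nothing about circuits with more than logarithmically many vtrees, and we do not claim that criteria (b) and (c) hold for them.

*Open problem 2.* Is the bound of $\Omega(\log|D|)$ vtrees in Corollary 4.3 tight for some $\varphi$?

**Other queries.** The proof of Theorem 4.1(a) uses the fact that $h_0,\dots,h_k$ form a chain.

*Open problem 3.* For each $t$, characterize the UCQs that have $t$-structured d-Ds of polynomial size.

## 8 Conclusion

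For a bounded number of vtrees, the compilation of an $\mathcal H$-query is governed by the hypercube. Balanced subcubes give the number of vtrees, perfect matchings decide whether negation can be avoided, and the load of a weighting gives the number of negations up to constants. In this setting, the $k+1$ orders in Monet's construction are necessary in the worst case, and its negations can be reduced to $\Theta(\log k)$ but no further.
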